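# From Logarithmic to Sub-Logarithmic Regret in Countable-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the countable-armed bandit, arms are drawn from a reservoir with a known number of types, a type being a mean reward. Arms of one type may have different reward distributions. We ask what this heterogeneity does to the best achievable regret, and find that it can lower it below $\log n$. For a class of rewards that includes all log-concave laws, we determine the optimal order of regret on every reservoir and attain it with a single anytime algorithm. This order is $o(\log n)$ exactly when every inferior type contains arms of arbitrarily small variance. For a broad family of reservoirs we also find the sharp constant. With two Gaussian types, gap $\Delta$, and standard deviations uniform on $(0,1)$, the optimal regret is $(1+o(1))\Delta\log n/\log\log n$. It drops to $\Theta((\log n)^{1/3})$ if each arm's variance is disclosed.

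## 1 Introduction

**Background and motivation.** Kalvit and Zeevi [1] introduced the countable-armed bandit (CAB). An infinite reservoir contains $K$ types of arms, and the decision maker knows $K$ but neither the types' means nor their proportions. They proved logarithmic upper and lower bounds on regret for $K=2$, and later gave logarithmic upper bounds for all $K$ [2].

Their model fixes only the *mean* of a type. Two workers of the same caliber, for example, may differ in consistency. In [1], each type carries a finite collection of reward distributions, and finiteness is described as a convenience for the analysis. The lower bound there uses one distribution per type. We ask: *if the arms within a type are allowed to vary freely, is $\log n$ still the price of learning?*

It need not be. In a finite-armed bandit, each inferior arm must be ruled out individually. In the CAB problem, an arm is known to be optimal once $K-1$ lower means are known to *exist*. Any arm of an inferior type can serve as a *witness* to that type's existence, and a less noisy arm is a more convincing witness. It therefore pays to search the reservoir for inferior arms that are unusually predictable.

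**Main contributions.** We define an explicit function $\Phi_n$ of the reservoir that balances the cost of finding witnesses against the cost of playing them. Every consistent policy has regret $\Omega(\Phi_n)$ on every instance (Theorem 1). An anytime algorithm, given no information about the reservoir beyond $K$, has regret $\mathcal O(\Phi_n)$ (Theorems 2 and 3). Under a mild tail condition, the bounds match in the leading constant. In particular, if variances are hidden and a fraction $x^{\kappa_i+o(1)}$ of the type $i$ arms have standard deviation below $x$ as $x\downarrow0$, the optimal regret is
$$
(1+o(1))\sum_{i=2}^K\kappa_i\Delta_i\,\frac{\log n}{\log\log n}.
$$
The gaps $\Delta_i$ now appear in the numerator. The results cover Beta rewards that meet every assumption of [1] except finiteness of the collections. To our knowledge, these are the first sub-logarithmic guarantees for the CAB problem with unknown means.

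**Relation to the finite-armed bandit model.** Logarithmic regret is necessary in the classical problem [3, 4]. For Gaussian arms with unknown variances, an inferior arm costs asymptotically $2\Delta\log n/\log(1+\Delta^2/\sigma^2)$ [4, 5]. A reservoir can thus be easier, in order of growth, than every two-armed bandit formed from two of its arms with distinct means.

Playing an inferior arm for the information it carries is familiar from structured bandits [6], where side information about the means can even give bounded regret [7, 8]. Bhat, Luo and Saha [9] let the learner choose among finitely many data sources with different noise levels. Here ever better witnesses are available at a growing search cost, which produces rates strictly between constant and logarithmic.

**Relation to the infinite-armed bandit model.** A continuum of means typically leads to polynomial regret [10]. With an atom of optimal arms and an unrestricted set of inferior means, de Heide et al. [11] obtain logarithmic regret when the atom's mass is known, and prove that one cannot adapt to it. Our search for witnesses is itself an infinite-armed bandit, with statistical evidence as its reward. We solve it greedily, using the observation of Bayati et al. [12] that among many arms some arm's running average never falls far.

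**Organization of the paper.** The model appears in §2. The lower bound, algorithms and guarantees are in §3, and the search for witnesses is analyzed in §4. Full proofs are in the appendices.

## 2 Problem formulation

A *model* $\mathcal M$ is a set of reward distributions. An *instance* $\nu$ is a probability measure on $\mathcal M$ under which the mean takes exactly $K\geqslant2$ values $\mu_1>\dots>\mu_K$, with positive probabilities $\alpha_1,\dots,\alpha_K$. At each time, the decision maker plays a previously selected arm or a new one. A new arm has an unobserved law $F$ drawn independently from $\nu$, and yields i.i.d. rewards from $F$.

Let $\Delta_i=\mu_1-\mu_i$, and let $N_i(n)$ count the plays of arms of *type* $i$ up to time $n$. The regret is $R_n=\sum_i\Delta_iN_i(n)$. A policy is *consistent* if $\mathbb ER_n=o(n^p)$ for every $p>0$ and every instance.

**Assumption 1 (No spikes away from the mean).** There is a known $A\geqslant1$ such that every $F\in\mathcal M$, with mean $\mu$ and standard deviation $\sigma\in(0,\infty)$, has a density satisfying
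$$f(x)\leqslant \frac{A}{\sigma+|x-\mu|}.$$

Gaussian laws satisfy this with $A=1$, and all log-concave laws with $A=9$. Indeed, a log-concave density has $f\leqslant1/\sigma$ and $f(\mu)\geqslant1/(8\sigma)$ [13, Lemma 5.5]. Hence $f\geqslant f(x)/8$ between $\mu$ and $x$, which gives $f(x)|x-\mu|\leqslant8$. In particular, the assumption holds for the *Beta model*, consisting of the Beta laws with both shape parameters at least $1$.

We consider two settings, each with its own measure of an arm's *sharpness* $s$.

- **$\sigma$-aware.** The model is the set of all Gaussian laws, and an arm's $\sigma$ is disclosed when it is selected. Here $s=\max(1,\sigma^{-2})$.
- **$\sigma$-agnostic.** The model satisfies Assumption 1, and only rewards are observed. Here $s=\max(1,\log(1/\sigma))$.

**The complexity of an instance.** Let $T_i(y)=\nu(\text{type } i,\ s\geqslant y)$, and define
$$
b_i(m)=\max\big(\{1\}\cup\{y\geqslant1:T_i(y)\geqslant1/m\}\big),\qquad
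m_i(L)=\min\{m\in\mathbb N:\ m\,b_i(m)\geqslant L\},
$$
$$
\Phi_n=\sum_{i=2}^K\Delta_i\,m_i(\log n).
$$
Thus $b_i(m)$ is the typical sharpness of the best type $i$ arm among $m$ draws. Up to a constant factor, $m_i(L)$ draws and $m_i(L)$ plays of that arm produce $L$ units of evidence. Since $T_i$ is non-increasing and left-continuous,
$$
\nu(\text{type } i,\ s>b_i(m))\leqslant 1/m,\qquad T_i(b_i(m))\geqslant1/m\ \text{ whenever } b_i(m)>1. \tag{1}
$$
Also, $m_i(L)\leqslant\lceil L\rceil$, $m_i(L)\to\infty$ as $L\to\infty$, and $m_i(cL)\leqslant\lceil c\,m_i(L)\rceil$ for $c\geqslant1$.

We call an instance *slowly improving* if, for every $i\geqslant2$, $b_i(m)\to\infty$ and $b_i(m\log m)/b_i(m)\to1$. Each such $b_i$ is then slowly varying.

**Other notation.** $D_n$ is the number of arms selected up to time $n$, and $\bar\Delta=\sum_i\alpha_i\Delta_i$. The first play of a new arm costs $\bar\Delta$ in expectation, so
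$$\mathbb ER_n\geqslant\bar\Delta\,\mathbb ED_n\geqslant\bar\Delta. \tag{2}$$
Constants $C$ may change from line to line.

## 3 Main results: Rate-optimal algorithms for heterogeneous types

We begin with a lower bound that holds instance by instance.

**Theorem 1 (Lower bound on every instance).** Consider the $\sigma$-aware setting, or the $\sigma$-agnostic setting with a model that either contains all Gaussian laws or is the Beta model. The following hold for every consistent policy.

1. On every instance, $\liminf_{n\to\infty}\mathbb ER_n/\Phi_n>0$.
2. In the $\sigma$-agnostic setting, $\liminf_{n\to\infty}\mathbb ER_n/\Phi_n\geqslant1$ on every slowly improving instance.

**Remark.** The proof (Appendix A) merges type $i$ into type $1$ and adds a rare type above both. Rejecting this alternative takes $\log n$ units of evidence from type $i$ arms. By (2), a policy with small regret sees few arms, which limits their sharpness.

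### 3.1 A rate-optimal $\sigma$-aware algorithm

Both settings use the framework below. Its independent epochs, each of which lasts forever with positive probability, follow [1]. The inputs are a *score* $S$, which measures the evidence in one play, and a non-decreasing integer sequence $\Theta=(\theta_r)$ with $1\leqslant\theta_r\leqslant r$. Put
$$\lambda(u)=\log u+2\log(1+\log u),\qquad\text{so that}\qquad\sum_{u\geqslant1}e^{-\lambda(u)}\leqslant2.$$

**Algorithm 1: WITNESS$(S,\Theta,K)$.** Whenever an epoch ends, all its arms and data are discarded and a new epoch starts.

1. **Set-up.** Draw $j\in\mathbb N$ with probability $2^{-j}$. Set $w=1/j$ and $k=\lceil(256A)^2j^4\rceil$. Select $K$ new arms, the *anchors*, and play each $k$ times. Label them so that their empirical means satisfy $c_1\geqslant\dots\geqslant c_K$. If some $c_i-c_{i+1}<6w$, end the epoch.
2. Set $u=0$, and $r_i=Z_i=0$ for all $i$. Give each $i\geqslant2$ an empty *pool*.
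3. **Exploit.** While $\min_iZ_i\geqslant\lambda(u+1)$, play anchor $1$ and increase $u$ by one.
4. Take the least $i$ with $Z_i<\lambda(u+1)$, increase $r_i$ by one, and run a *round for $i$*:
   - **Audit.** Play anchor $i$ another $k$ times. The audit passes if the average of these rewards is within $w/2$ of $c_i$ and the first of them is within $j$ of $c_i$. If fewer than half of this anchor's $r_i$ audits have passed, end the epoch.
   - **Search** (if $i\geqslant2$). Add a new arm to pool $i$ and play it twice. Every play of a pool arm, except its first, receives a score.
   - **Greedy plays** (if $i\geqslant2$). Repeat $\theta_{r_i}$ times: play the arm of pool $i$ with the highest average score, provided that this average is at least $1$.
   - **Update.** Set $Z_i=\max(r_i\log2,\,Y_i)$, where $Y_i$ is the sum of all scores in pool $i$ and $Y_1=0$. Return to step 3.

**Mechanics of WITNESS.** An epoch conjectures that each of the disjoint intervals $J_i=(c_i-3w,c_i+3w)$ contains a type mean, and that anchor $1$ has its mean in $J_1$. Since there are only $K$ types, this would make anchor $1$ optimal. The number $Z_i$ is the evidence for the $i$th part of the conjecture. Audits supply evidence at a constant rate, and the pools can supply it much faster.

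We write $\beta$ for the probability that an epoch never ends. It is positive on every instance (Lemma 2, Appendix E).

When $\sigma$ is disclosed, a reward $X$ in pool $i$ receives the score
$$
S^{\rm aw}=\log\Big(\tfrac12+\tfrac12e^{w^2/(2\sigma^2)}\,\mathbb 1\{|X-c_i|<2w\}\Big).
$$

**Theorem 2 (Upper bound with disclosed variances).** In the $\sigma$-aware setting, WITNESS$(S^{\rm aw},\Theta,K)$ with $A=1$ and $\theta_r\equiv1$ satisfies, on every instance and for all $n\geqslant2$,
$$
\mathbb ER_n\leqslant C\beta^{-1}\Delta_K\sum_{i=2}^Km_i(\log n), \tag{3}
$$
where $C$ is an absolute constant. In particular, $\mathbb ER_n=\mathcal O(\Phi_n)$.

For example, suppose that $\mathbb P(\sigma\leqslant x\mid\text{type } i)\asymp x^\kappa$ as $x\downarrow0$ for all $i\geqslant2$. Then $b_i(m)\asymp m^{2/\kappa}$, and the optimal regret has order $(\log n)^{\kappa/(\kappa+2)}$.

### 3.2 An asymptotically optimal $\sigma$-agnostic algorithm

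When variances are hidden, a few rewards near $c_i$ prove little, since they could come from a noisy arm with a distant mean. By Assumption 1, however, such an arm cannot be *predicted* accurately there. We therefore predict each reward $X$ from the same arm's previous reward $X'$. Define
$$
\varphi(v)=\frac{\mathbb 1\{0<|v|\leqslant1\}}{2|v|\log^2(e/|v|)},\qquad
S^{\rm ag}=\log\Big(\frac12+\frac{w}{2A}\,\varphi(X-X')\,\mathbb 1\{|X-c_i|<2w\}\Big).
$$
The function $\varphi$ is a probability density that spreads its mass over all small scales. Dividing a predictive density by a bound on the null densities is a known testing device; see, e.g., [14].

**Proposition 1 (Validity and power of the scores).** Consider an arm in pool $i$ with mean $\mu$ and sharpness $s$. In its respective setting, each score has the following properties.

1. $S\geqslant-\log2$.
2. If $\mu\notin J_i$, then $\mathbb E[e^S\mid\text{past}]\leqslant1$.
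3. If $|\mu-c_i|<w$ and $s\geqslant y_0$, then with probability at least $1/2$ all running averages of the arm's scores are at least $\gamma s$.

For $S^{\rm aw}$, one may take $\gamma=1/(8j^2)$ and $y_0=16j^2$. For $S^{\rm ag}$ and any $\epsilon\in(0,1/2]$, one may take $\gamma=1-\epsilon$ and $y_0=C_\epsilon j$, where $C_\epsilon\geqslant2$ depends only on $(\epsilon,A)$.

**Theorem 3 (Upper bounds with hidden variances).** In the $\sigma$-agnostic setting, WITNESS$(S^{\rm ag},\Theta,K)$ has the following guarantees.

1. With $\theta_r\equiv1$, the bound (3) holds on every instance and for all $n\geqslant2$, with $C$ depending only on $A$.
2. With $\theta_r=\lceil\log(r+1)\rceil$, the regret is $\mathcal O(\log n)$ on every instance. On every slowly improving instance,
$$\limsup_{n\to\infty}\mathbb ER_n/\Phi_n\leqslant1.$$

**Proof sketch of Theorems 2 and 3.** If an epoch's conjecture is false, some $Z_i$ is unlikely to grow, and the epoch has bounded expected length. If it is true, exploitation is free, and pool $i$ gathers $\log n$ units of evidence in $\mathcal O(m_i(\log n))$ plays (§4). Letting $\theta_r\to\infty$ makes the audits and the search negligible. The factor $\beta^{-1}$ drops out of the leading term because epochs that end contribute only $o(\Phi_n)$. See Appendix D. $\square$

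**Dependence on the reservoir.** Note that $m_i(L)=o(L)$ if and only if $b_i$ is unbounded. In the models of Theorem 1, therefore, *regret $o(\log n)$ is achievable exactly when $\sigma$ has essential infimum zero within every inferior type.* The optimal type's variances play no role. For $K=2$ and hidden variances, evaluating $\Phi_n$ gives the following.

| Law of $\sigma$ in the inferior type | $b_2(m)$ | Optimal regret |
|---|---|---|
| Bounded away from $0$ | bounded | $\Theta(\log n)$ |
| $\sigma^{-2}$ Gamma distributed | $\sim\frac12\log\log m$ | $\sim2\Delta_2\log n/\log\log\log n$ |
| $\log\sigma$ Gaussian with variance $v^2$ | $\sim v\sqrt{2\log m}$ | $\sim\Delta_2\log n/(v\sqrt{2\log\log n})$ |
| $\mathbb P(\sigma\leqslant x)=x^{\kappa+o(1)}$, $\kappa>0$ | $\sim\kappa^{-1}\log m$ | $\sim\kappa\Delta_2\log n/\log\log n$ |
| $\mathbb P(\log(1/\sigma)\geqslant y)\asymp y^{-p}$ | $\asymp m^{1/p}$ | $\Theta((\log n)^{p/(p+1)})$ |

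Since $m_2(L)\leqslant\lceil1/T_2(L)\rceil$, the optimal regret can grow arbitrarily slowly. It is never bounded.

**Miscellaneous remarks.**

1. **Unending search is necessary.** A consistent policy with $\sup_n\mathbb ED_n<\infty$ has regret $\Omega(\log n)$. This follows from Lemma 1 (Appendix A) with a large constant $M$.
2. **Some knowledge of shape is necessary.** Suppose rewards are only known to lie in $[0,1]$, with means in $(0,1)$. Apply Lemma 1 with $s\equiv1$ and $F'=(1-p)F+p\delta_1$, where $p=\Delta_i/(1-\mu_i)$. Since $\mathrm{KL}(F,F')\leqslant-\log(1-p)$, the proof of Theorem 1 gives $\Omega(\log n)$ on every instance.
3. **Limitations.** The sharp constant is established only for slowly improving instances with hidden variances. The constants $k$ and $\beta^{-1}$ are large and have not been optimized, so the gains are asymptotic.

## 4 Greedy play and the search for a witness

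The pools never estimate a variance or identify an arm's type. Once a pool holds one arm whose average score never falls below $z$, greedy play only chooses arms that have so far earned at least $z$ per play. Whether they earned it by luck is irrelevant, because the evidence has already been collected.

Let $\mathcal H$ denote an epoch's set-up: $j$, the anchors' laws, and $c_1,\dots,c_K$. For $n\geqslant2$, put
$$L=\lambda(n),\qquad\bar\theta=\theta_{\lceil2L\rceil},\qquad\Theta^{-1}(v)=\max\{r\geqslant0:\theta_1+\dots+\theta_r\leqslant v\}.$$
Let $W_i$ be the regret of all rounds for $i$ that begin within the first $n$ plays of the epoch.

**Proposition 2 (Cost of certifying one type).** Fix $i\geqslant2$ and a set-up in which $|\mu_i-c_i|<w$ and $J_i$ contains no other type mean.

1. Pathwise, $W_i\leqslant3(k+4)\Delta_KL$.
2. If $y\geqslant y_0$ and $T_i(y)>0$, then $W_i\leqslant\Delta_iL/(\gamma y)+\Delta_K\mathcal E$, where $\mathcal E\geqslant0$ and
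$$
\mathbb E[\mathcal E\mid\mathcal H]\leqslant(k+4)\left(\frac2{T_i(y)}+\Theta^{-1}\Big(\frac{3L}{\gamma y}\Big)\right)+\frac{2\bar\theta}{T_i(y)}.
$$

**Parsing Proposition 2.** The leading term is the cost of playing a witness of sharpness $y$, and $\mathcal E$ covers search and audits. The algorithm does not know $y$, so we are free to choose it in the analysis. The proof is in Appendix C.

## A Proof of Theorem 1

The following lemma holds for any model and any measurable sharpness function $s\geqslant1$.

**Lemma 1.** Fix $\nu$ and $i\geqslant2$, and suppose that $\mathcal M$ contains a law $G$ with mean $\mu_0>\mu_1$. Let $F\mapsto F'\in\mathcal M$ be a measurable map from laws of mean $\mu_i$ to laws of mean $\mu_1$, preserving $\sigma$ if $\sigma$ is disclosed. Suppose that $\mathrm{KL}(F,F')\leqslant h(s(F))$ for a non-decreasing $h$. Then, for every consistent policy, every $a>1$ and all positive integers $M=M_n=\mathcal O(\log n)$,
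$$
h(b_i(aM))\,\mathbb EN_i(n)\geqslant\Big(1-\frac1a-\frac{\mathbb ED_n}M-o(1)\Big)\log n.
$$

*Proof.* Let $F_1,F_2,\dots$ be the laws drawn from $\nu$. Let $\mathbb Q$ describe the experiment in which the same laws are drawn, but each type $i$ arm generates rewards from $F'$ instead of $F$.

Let $E$ be the event that none of $F_1,\dots,F_M$ is of type $i$ with $s>b_i(aM)$, and let $B=E\cap\{D_n\leqslant M\}$. By (1) and Markov's inequality,
$$\mathbb P(B)\geqslant1-1/a-\mathbb ED_n/M.$$

Off $E$, stop the experiment at time $0$. On $E$, stop it after $n$ plays or when the policy requests arm $M+1$, whichever comes first. The event $B$ is determined by $F_1,\dots,F_M$, the policy's randomization and the stopped history. By the chain rule, the divergence between the laws of these data under $\mathbb P$ and $\mathbb Q$ is at most $h(b_i(aM))\mathbb EN_i(n)$. Data processing, as in [15], gives
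$$
h(b_i(aM))\,\mathbb EN_i(n)\geqslant\mathbb P(B)\log\frac1{\mathbb Q(B)}-\log2. \tag{4}
$$

Let $\nu'$ be the reservoir generating the rewards under $\mathbb Q$. It has $K-1$ types, so $\nu_\eta=(1-\eta)\nu'+\eta\delta_G$ is an instance for each $\eta\in(0,1)$. Under $\nu_\eta$, the first $M$ arms all come from $\nu'$ with probability $(1-\eta)^M$. If they do and $D_n\leqslant M$, the regret is at least $n(\mu_0-\mu_1)$. Hence
$$
\mathbb Q(B)\leqslant\mathbb Q(D_n\leqslant M)\leqslant\frac{\mathbb E_{\nu_\eta}R_n}{n(\mu_0-\mu_1)(1-\eta)^M}.
$$
Since the policy is consistent and $M\leqslant C\log n$,
$$\liminf_{n\to\infty}\frac{\log(1/\mathbb Q(B))}{\log n}\geqslant1+C\log(1-\eta).$$
The left side does not depend on $\eta$, so it is at least $1$. Substituting in (4) proves the lemma. $\square$

**Choice of $F'$.** Each model of Theorem 1 contains a suitable $G$. In the $\sigma$-aware setting, take $F'=\mathcal N(\mu_1,\sigma^2)$ and $h(s)=\Delta_i^2s/2$.

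In the $\sigma$-agnostic setting, Assumption 1 gives $\mathbb E_F\log f\leqslant\log(A/\sigma)$. If the model contains all Gaussian laws, take $F'=\mathcal N(\mu_1,\sigma^2+\Delta_i^2)$. Then
$$\mathrm{KL}(F,F')\leqslant\tfrac12\log(1+\Delta_i^2/\sigma^2)+\log(A\sqrt{2\pi e}).$$
In the Beta model, take one fixed law $F'$ with mean $\mu_1$. Its density $g$ satisfies $-\log g(x)\leqslant C(1+|\log x|+|\log(1-x)|)$. By Assumption 1, the densities with mean $\mu_i$ are uniformly bounded near $0$ and $1$, so $\mathbb E_F[-\log g]\leqslant C$. In both cases we may take $h(s)=s+C$.

In both parts below, it suffices to consider those $n$ for which $R:=\mathbb ER_n\leqslant\Phi_n$. Note that $\Phi_n=\mathcal O(\log n)$.

**Proof of part 1.** Apply Lemma 1 with $a=4$ and $M=\lceil4R/\bar\Delta\rceil$. By (2), $\mathbb ED_n/M\leqslant1/4$ and $M\leqslant5R/\bar\Delta$. Moreover, $h(s)\leqslant Cs$ and $\mathbb EN_i(n)\leqslant R/\Delta_i\leqslant CM$. So there is an integer $C'\geqslant4$ with $C'M\,b_i(4M)\geqslant\log n$ for large $n$. Therefore $m_i(\log n)\leqslant C'M\leqslant5C'R/\bar\Delta$. Multiply by $\Delta_i$ and sum over $i$. $\square$

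**Proof of part 2.** Fix $a>2$, put $M=\lceil a\Phi_n/\bar\Delta\rceil$, and write $m_i=m_i(\log n)$. Lemma 1 and (2) give
$$\mathbb EN_i(n)\geqslant\frac{(1-2/a-o(1))\log n}{b_i(aM)+C}.$$
If $m_i\geqslant\Phi_n/a$, then $aM=\mathcal O(m_i)$. Since $b_i$ is slowly varying and unbounded, and $m_i$ is minimal,
$$b_i(aM)+C\leqslant(1+o(1))\,b_i(m_i-1)\leqslant(1+o(1))\frac{\log n}{m_i}.$$
Thus $\mathbb EN_i(n)\geqslant(1-2/a-o(1))m_i$ in this case. Otherwise, $\mathbb EN_i(n)\geqslant0>m_i-\Phi_n/a$. Summing over $i$,
$$R\geqslant\Big(1-\frac{2+\sum_i\Delta_i}{a}-o(1)\Big)\Phi_n.$$
Let $a\to\infty$. $\square$

## B Proof of Proposition 1

Part 1 is immediate. For part 2, the window $\{|x-c_i|<2w\}$ lies on one side of $\mu$, at distance at least $w$. A Gaussian reward falls in it with probability at most $e^{-w^2/(2\sigma^2)}$, which settles $S^{\rm aw}$. Under Assumption 1, $f\leqslant A/w$ on the window. Since $\int\varphi=1$, this settles $S^{\rm ag}$.

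For part 3, let $X_1,X_2,\dots$ be the arm's rewards. The averages $N^{-1}\sum_{t\leqslant N}(X_t-\mu)^2/\sigma^2$ form a non-negative reverse martingale with mean $1$. By Doob's inequality, they all stay at most $2$ with probability at least $1/2$. We work on this event.

Fix $H\geqslant4$, and call a score *spoiled* if the current or the previous reward is more than $H\sigma$ from $\mu$. The first $N$ scores involve $N+1\leqslant2N$ rewards. At most $4N/H^2$ of these are that far from $\mu$, and each spoils at most two scores. So at most a fraction $8/H^2$ of the first $N$ scores are spoiled, for every $N$.

For $S^{\rm aw}$, take $H=4$. If $s\geqslant16j^2$, then $H\sigma\leqslant w$, and each unspoiled score is at least $s/(2j^2)-\log2$. Every running average is then at least $s/(4j^2)-\log2\geqslant s/(8j^2)$.

For $S^{\rm ag}$, take $H^2=32/\epsilon$. If $s\geqslant C_\epsilon j$ with $C_\epsilon$ large enough, then $\sigma=e^{-s}$ satisfies $H\sigma\leqslant w$ and $2H\sigma\leqslant1/e$. The function $\varphi$ decreases on $(0,1/e]$, and consecutive rewards are almost surely distinct. Each unspoiled score is therefore at least
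$$
\log\Big(\frac w{2A}\varphi(2H\sigma)\Big)\geqslant s-\log(8AHj)-2\log s\geqslant(1-\epsilon/2)s,
$$
again for $C_\epsilon$ large enough. Every running average is then at least $(1-\epsilon/4)(1-\epsilon/2)s-(\epsilon/4)\log2\geqslant(1-\epsilon)s$. $\square$

## C Proof of Proposition 2

Condition on $\mathcal H$, and generate the arms of pool $i$ and their reward sequences in advance. Let $r^*$ be the number of rounds counted in $W_i$. The pathwise bounds below are trivial if $r^*=0$, so assume $r^*\geqslant1$.

Round $r^*$ was started because $Z_i<L$. Hence $(r^*-1)\log2<L$, so $r^*-1<2L$ and $r^*\leqslant\lceil2L\rceil$. Also, the total score $Y$ after round $r^*-1$ satisfies $Y<L$.

**Part 1.** Consider a pool arm that has had $g$ greedy plays, and hence $g+1$ scores, by the end of round $r^*-1$. If $g\geqslant1$, its first $g$ scores averaged at least $1$, since it was then chosen again. Its last score exceeds $-1$. Its total score is thus at least $g-1$, and this also holds when $g=0$.

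Summing over the $r^*-1$ arms, the first $r^*-1$ rounds contain at most $Y+r^*-1\leqslant3L$ greedy plays. Since $\bar\theta\leqslant\lceil2L\rceil\leqslant3L$, the total number of plays is at most
$$(k+2)r^*+3L+\bar\theta\leqslant3(k+4)L.$$

**Part 2.** Put $z=\gamma y\geqslant1$. Let $\rho$ be the index of the first pool arm whose running average scores are all at least $z$. By Proposition 1, $\mathbb E\rho\leqslant2/T_i(y)$.

From round $\rho$ onward, no greedy play is skipped, and each goes to an arm with current average at least $z$. For an arm that receives such a play, the bound $g-1$ above improves to $zg-1$. Let $N'$ be the number of greedy plays in rounds $\rho,\dots,r^*-1$. Summing over the arms gives $Y\geqslant zN'-(r^*-1)$. Therefore
$$
N'\leqslant L/z+r^*,\qquad N'\leqslant3L/z,\qquad r^*\leqslant\rho+\Theta^{-1}(3L/z). \tag{5}
$$
The last inequality follows from the second because $\Theta$ is non-decreasing. The remaining rounds contain at most $\rho\bar\theta$ greedy plays.

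Let $V$ count the greedy plays of arms not of type $i$. Such an arm has its mean outside $J_i$. By Proposition 1 and Markov's inequality, its first $N$ scores average at least $1$ with probability at most $e^{-N}$. The expected number of values of $N$ at which it is eligible for a greedy play is thus below $1$. The event $\{r^*\geqslant r\}$ is independent of the $r$th pool arm and its rewards, so $\mathbb EV\leqslant\mathbb Er^*$.

Adding up the costs,
$$
W_i\leqslant\Delta_iN'+\Delta_K\big((k+2)r^*+\rho\bar\theta+V\big)\leqslant\Delta_iL/z+\Delta_K\mathcal E,
$$
where $\mathcal E=(k+3)r^*+\rho\bar\theta+V$. The bound on $\mathbb E[\mathcal E\mid\mathcal H]$ follows from (5). $\square$

## D Proofs of Theorems 2 and 3

Let $W$ be the regret of the first $n$ plays of one epoch, or of the whole epoch if it is shorter. Epochs are i.i.d., and each is endless with probability $\beta$. Whether an epoch is started depends only on the earlier ones. Hence
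$$\mathbb ER_n\leqslant\beta^{-1}\,\mathbb EW. \tag{6}$$

An epoch that ends in step 1 uses $Kk$ plays. For the other epochs, call anchor $i$ *accurate* if its mean differs from $c_i$ by less than $w$. Call the set-up *sound* if anchor $1$ is accurate and every $J_i$ contains a type mean. By Lemma 2, an unsound epoch uses at most $CKk$ plays in expectation, and the rounds for an inaccurate anchor use at most $Ck$.

In a sound epoch, the $K$ disjoint intervals contain one mean each, so $\mu_i\in J_i$ for all $i$. Anchor $1$ is then optimal, and Proposition 2 applies to each $i\geqslant2$ whose anchor is accurate. Let $\mathcal I$ be the set of these indices, with $\mathcal I=\emptyset$ for all other epochs. We obtain
$$
W\leqslant W_0+\sum_{i\in\mathcal I}W_i,\qquad\mathbb E[W_0\mid\mathcal H]\leqslant CKk\Delta_K. \tag{7}
$$

**Proof of Theorem 2 and of Theorem 3, part 1.** Here $\bar\theta=1$ and $\Theta^{-1}(v)\leqslant v$. For $S^{\rm ag}$, take $\epsilon=1/2$. Fix $i\in\mathcal I$, and put $m=m_i(L)$ and $y=b_i(m)$, so that $L\leqslant my$.

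If $y\geqslant y_0$, then $1/T_i(y)\leqslant m$ by (1), and part 2 of Proposition 2 gives $\mathbb E[W_i\mid\mathcal H]\leqslant Ck\Delta_Km/\gamma$. If $y<y_0$, part 1 gives $W_i\leqslant Ck\Delta_Kmy_0$.

The quantities $k$, $1/\gamma$ and $y_0$ grow at most polynomially in $j$, and $j$ has geometric tails. Also, $L\leqslant3\log n$ implies $m\leqslant3m_i(\log n)$, and $K\leqslant2\sum_{i\geqslant2}m_i(\log n)$. Averaging (7) over $\mathcal H$ and using (6) proves (3). $\square$

**Proof of Theorem 3, part 2.** The $\mathcal O(\log n)$ bound follows from (6), (7) and part 1 of Proposition 2.

Now let the instance be slowly improving, and fix $\epsilon\in(0,1/2]$. For each $i\geqslant2$, put $m=m_i(L)$ and $y=b_i(m/\log^2m)$. As $n\to\infty$, we have the following.

- $m\sim m_i(\log n)$, because $L\sim\log n$.
- $y\sim b_i(m)\to\infty$, by iterating $b_i(x\log x)\sim b_i(x)$. Hence $L/y\leqslant(1+o(1))m$.
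- $L\leqslant m\,b_i(m)\leqslant m^2$ eventually, by slow variation. Hence $\bar\theta=\mathcal O(\log m)$.
- $1/T_i(y)\leqslant m/\log^2m$ eventually, by (1).
- $\Theta^{-1}(3L/(\gamma y))=o(m)$, because $\theta_r\to\infty$.

None of these estimates depends on the set-up. For any fixed set-up, eventually $y\geqslant y_0$, and Proposition 2 gives $\mathbb E[\mathcal E\mid\mathcal H]=o(m)$ for each $i\in\mathcal I$. With (7), this yields
$$
\mathbb E\Big[\Big(\frac W{\Phi_n}-\frac1{1-\epsilon}\Big)^+\,\Big|\,\mathcal H\Big]\longrightarrow0. \tag{8}
$$

To remove the conditioning we need a dominating bound. For all $n$ beyond a threshold independent of $\mathcal H$, the estimates above give $\mathbb E[W_i\mid\mathcal H]\leqslant Ck\Delta_Km$ when $y\geqslant y_0$. When $y<y_0$, they give $L\leqslant2my_0$, so $W_i\leqslant Ck\Delta_Kmy_0$. Hence $\mathbb E[W\mid\mathcal H]/\Phi_n\leqslant C'ky_0$ for an instance-dependent constant $C'$. This bound is integrable in $j$, so (8) also holds unconditionally.

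On the event that the epoch ends, $W$ stays bounded while $\Phi_n\to\infty$. Bounded convergence on this event, together with (8), gives
$$
\limsup_{n\to\infty}\frac{\mathbb EW}{\Phi_n}=\limsup_{n\to\infty}\mathbb E\min\Big(\frac W{\Phi_n},\frac1{1-\epsilon}\Big)\leqslant\frac\beta{1-\epsilon}.
$$
Apply (6) and let $\epsilon\downarrow0$. $\square$

## E Ancillary results

**Lemma 2.** The following hold for either score and any admissible $\Theta$. Parts 1 and 2 are conditional on $\mathcal H$, with $C$ absolute.

1. If anchor $i$ is inaccurate, the epoch survives $r$ audits of it with probability at most $2^{-r}$. The rounds for $i$ use at most $Ck$ plays in expectation.
2. An unsound epoch uses at most $CKk$ plays in expectation.
3. $\beta>0$.

*Proof of part 1.* If the anchor has $\sigma>32Aj$, a reward falls within $j$ of $c_i$ with probability at most $2jA/\sigma<1/16$. Otherwise, passing requires the average to be at least $w/2$ from the anchor's mean. By Chebyshev's inequality, this has probability at most $4j^2\sigma^2/k\leqslant1/16$.

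Audits are independent, so at least half of the first $r$ pass with probability at most $2^r16^{-r/2}=2^{-r}$. Since $r$ rounds use at most $(k+3)r^2$ plays, the bound on plays follows.

*Proof of part 2.* Either anchor $1$ is inaccurate, and we take $i=1$, or some $J_i$ with $i\geqslant2$ contains no type mean. In the second case anchor $i$ is also inaccurate, and by Proposition 1, $e^{Y_i}$ is a non-negative supermartingale starting at $1$. In both cases, part 1 and Ville's maximal inequality give $\mathbb P(\sup Z_i\geqslant z)\leqslant2e^{-z}$.

Let $U$ be the total number of plays made in step 3. Then $\mathbb P(U\geqslant u)\leqslant2e^{-\lambda(u)}$, so $\mathbb EU\leqslant4$. Each index has at most $1+2\lambda(U+1)$ rounds, and the square of this number is at most $C(U+1)$. The epoch therefore uses at most $Kk+U+CK(k+3)(U+1)$ plays.

*Proof of part 3.* Choose $\bar\sigma$ so that every type has positive probability of $\sigma\leqslant\bar\sigma$. Then choose $j$ so large that
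$$7w<\min_i(\mu_i-\mu_{i+1}),\qquad16j^2\bar\sigma^2/k\leqslant1/8,\qquad4\bar\sigma^2/j^2\leqslant1/8.$$
With positive probability, this $j$ is drawn, the anchors have $K$ distinct types and $\sigma\leqslant\bar\sigma$, and each $c_i$ is within $w/4$ of its anchor's mean. The epoch then survives step 1.

Given such a set-up, Chebyshev's inequality shows that each audit passes with probability at least $3/4$. For each anchor, passes minus failures is thus a random walk with positive drift. These $K$ walks are independent, and with positive probability none of them ever becomes negative. On that event the epoch never ends. $\square$
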